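# Optimal Time–Space Tradeoffs for the Coin Weighing Problem with a Spring Scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each of $n$ coins weighs 0 or 1, and a spring scale reports the total weight of any subset. An algorithm has $S$ bits of memory and must print the weight of every coin, in any order, on a write-only tape. How many weighings does it need?

For $C\log n\le S\le n$, where $C$ is an absolute constant, we show that the answer is $(2+o(1))\,n/\log S$. The lower bound holds for adaptive randomized algorithms of unlimited computing power. It rests on a bound that does not depend on the number of coins: $k$ adaptive weighings of uniformly random coins identify, with probability at least $1/2$, no more than $(\frac12+o(1))k\log k$ of them.

We then treat the problem with exactly $d$ counterfeit coins, $C\le d\le n/4$. For $S\ge C\log n$ the answer is $\Theta(d\log(n/d)/\log t)$, where $t=\min(d,S/\log(n/d))$. The leading constant is 2 when $t\to\infty$ and $d\le n^{1-\epsilon}$ for a fixed $\epsilon>0$. For non-negative integer weights of total at most $W$, with $W\ge n$ and $S\ge C\log W$, we determine the tradeoff up to a constant factor.

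Bshouty's algorithms save a factor of order $\log t$ by solving $t$ sub-problems together. Our bounds show that, for any algorithm, the saving is limited by the number of sub-problems whose solutions fit in its memory.

**Keywords:** Combinatorial Search, Time–Space Tradeoff, Anti-concentration.

## 1 Introduction

In the *coin weighing problem with a spring scale* [S60] there is a hidden vector $x\in\{0,1\}^n$. Coin $i$ is counterfeit if $x_i=1$. Weighing a set $Q$ returns $\sum_{i\in Q}x_i$, and the goal is to find $x$ with few weighings. Logarithms are to base 2.

Erdős and Rényi [ER63] proved that a non-adaptive algorithm needs $(2-o(1))n/\log n$ weighings. Lindström [L65, L71] and Cantor and Mills [CM66] gave matching constructions. Bshouty [B09] gave a construction based on the Fourier transform and turned it into a divide and conquer method, in which $t$ disjoint sub-problems are solved for the price of $O(t/\log t)$. The method stores the answers to a whole batch of weighings and decodes them together. We ask whether the same saving can be had with less memory.

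Doerr and Winzen [DW11] showed that the closely related game of Mastermind with a constant number of colors can be won in $O(n/\log n)$ guesses while storing only one guess and its answer. A stored guess, however, holds $\Theta(n)$ bits. We know of no earlier lower bound on the number of weighings that grows as the memory shrinks. The usual counting bound is $n/\log(n+1)$, whatever the memory.

In this paper we prove that with $S$ bits of memory and a write-only output, where $C\log n\le S\le n$, the optimal number of weighings is

$$\frac{2n}{\log S}\left(1+O\left(\frac{\log\log S}{\log S}\right)\right).$$

Here and below $C$ is a sufficiently large absolute constant. So $O(n/\log n)$ weighings require memory $n^{\Omega(1)}$, and the constant 2 of the classical constructions requires memory $n^{1-o(1)}$. With $C\log n$ bits the answer is $(2+o(1))n/\log\log n$.

With unlimited memory our lower bound becomes $(2-o(1))n/\log n$ for all adaptive algorithms. This factor of 2 is described as open by Martinsson [M23]. The rest of the tradeoff needs a stronger kind of statement. An algorithm with little memory may still weigh huge sets, and it may choose which coins to identify after seeing the answers. We show that $k$ adaptive weighings of uniformly random coins name the weights of $m\ge k$ coins correctly with probability at most

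$$2^{-m}\left(\frac{44m}{\sqrt k}\right)^k,$$

for every $n$. The proof compares each leaf of the decision tree with a Gaussian density. It uses an inequality of the type proved by Halász [H77] and by Ferber, Jain and Zhao [FJZ18]. The passage from decision trees to bounded memory is the method of Borodin and Cook [BC82].

In the *$d$-coin weighing problem* exactly $d$ coins are counterfeit. Repeated halving makes $O(d\log(n/d))$ weighings. Grebinski and Kucherov [GK00] showed non-constructively that a factor of order $\log d$ can be saved. For $d\to\infty$ and $d=o(n)$, Bshouty [B09] achieved $(2+o(1))d\log(n/d)/\log d$ in polynomial time. For $C\le d\le n/4$ and $S\ge C\log n$ we show that the optimal number is

$$\Theta\left(\frac{d\log\frac nd}{\log t}\right),\qquad t=\min\left(d,\frac{S}{\log\frac nd}\right).$$

When $t\to\infty$ and $d=o(n)$ the leading constant lies between 1 and 2. It equals 2 if, in addition, $d\le n^{1-\epsilon}$ for a fixed $\epsilon>0$, or $S=(\log n)^{\omega(1)}$. For $d\le n^{1-\epsilon}$ and $O(\log n)$ bits of memory, no algorithm beats the halving bound by more than a constant factor.

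In the *general problem* the weights are non-negative integers of total at most $W$. Let $W\ge n$, $S\ge C\log W$, $\beta=\lfloor W/n\rfloor+1$ and $s=\min(S,n)$. We show that the optimal number is

$$\Theta\left(\frac{n\log\beta}{\log(\beta s)}\right),$$

with leading constant 2 when $\beta\to\infty$ and $\beta=s^{o(1)}$.

All the upper bounds are deterministic and run in polynomial time. They apply the method of [B09] to one block of coins at a time. The new contribution is the lower bounds.

Section 2 gives the model and two tools. Section 3 treats the coin weighing problem, Section 4 the $d$-coin problem and Section 5 the general problem.

## 2 Programs, Trees and Detecting Matrices

### 2.1 The Model

A *program* with $T$ weighings and memory $S$ has one initial state and at most $2^S$ states after each weighing. The number of the weighing and the current state determine the set to be weighed, which may be empty. Together with the answer they determine the next state and a list of *statements* "$x_i=a$" to be printed. The program cannot read what it has printed. A randomized program is a distribution over programs.

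A program *succeeds* if all its statements are true and every coin appears in one of them. The order may depend on $x$, and repetitions are allowed. In the $d$-coin problem we require only the statements "$x_i=1$" and ignore all others.

The *weighing complexity with memory $S$* is the least $T$ for which some randomized program succeeds with probability at least $1/2$ on every input. Thus the lower bounds allow a free clock, free random bits and unlimited computation between weighings. Our algorithms use at most $S$ bits of work space in all, and list each set to be weighed on a write-only tape. We assume throughout that $n$ is sufficiently large.

### 2.2 From Trees to Programs

A *$(k,m)$-tree* is a deterministic adaptive algorithm with $k$ weighings and unlimited memory. At the end it either gives up or makes one statement about each of $m$ distinct coins of its choice. It *wins* if it makes these statements and all are true.

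The following is a form of the Borodin–Cook argument [BC82] that preserves leading constants.

**Lemma 1** *Let $x$ be random. Let $K$ be a positive integer, $\alpha>0$, $\lambda\ge0$ and $0\le\sigma\le K$. Suppose that for all $1\le k\le K$ and $m\ge1$, every $(k,m)$-tree wins with probability at most*
$$2^{\lambda k+\sigma-\alpha m}.$$
*Suppose that a program with $T$ weighings and memory $S$, where $\min(S,T)\le K$, has probability at least $1/2$ of making only true statements that cover at least $N\ge1$ coins. Then*
$$T\ge\frac{\alpha N-\sigma-3}{\lambda+5}.$$

**Proof.** By averaging we may assume that the program is deterministic. Cut the weighings into $q=\lceil T/K\rceil$ consecutive periods of lengths $k_j\le K$. Let $X_j$ be the number of distinct coins in the statements of period $j$ if all those statements are true, and 0 otherwise.

Period $j$ starts in one of at most $2^{S_j}$ states, where $S_1=0$ and $S_j=S$ for $j>1$. Running the period from a fixed state, and keeping the first statement about each of the first $m$ coins mentioned, is a $(k_j,m)$-tree. A union bound over the states gives
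$$\Pr[X_j\ge m]\le2^{b_j-\alpha m},\qquad b_j=\lambda k_j+\sigma+S_j.$$
So $Z_j=\max(0,\alpha X_j-b_j)$ satisfies $\Pr[Z_j\ge z]\le2^{-z}$ for $z>0$, and $\mathbf E Z_j\le1/\ln2<3/2$.

By Markov's inequality $\sum_jZ_j<3q$ with probability greater than $1/2$. Hence this holds for some $x$ with $\sum_jX_j\ge N$, and
$$\alpha N\le\lambda T+\sigma+3+(q-1)(\sigma+3+S).$$
If $q>1$ then $T>K$, so $S\le K$ and the last term is at most $5(q-1)K\le5T$. ■

### 2.3 A Detecting Matrix in Small Memory

The next lemma is the detecting matrix of [B09, Section 2.3] with ranges that are powers of two, written in the Möbius form of [L71]. We include the proof in order to account for the memory.

**Lemma 2** *Let $\nu>2c$ be positive integers. Let $P_1,P_2,\dots$ be disjoint sets of coins, where the weight $w_j$ of $P_j$ is an integer known to lie in $[0,2^{c_j})$ and $c_j\in\{1,\dots,c\}$. All the $w_j$ can be found with at most*
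$$2^\nu+\frac{2}{\nu-2c}\sum_jc_j$$
*weighings. The time is polynomial in $n$ and $2^\nu$. The memory is $O(\nu^22^\nu+\log n)$ bits, apart from the description of the sets and any results that are kept.*

**Proof.** For $a,u\subseteq\{1,\dots,\nu\}$ and $0\le p<|a|$, let $f_{a,p}(u)=1$ if $u\cap a$ is a subset of even size of the $p+1$ smallest elements of $a$. Otherwise let $f_{a,p}(u)=0$. Put $\Delta_aF=\sum_{u\subseteq a}(-1)^{|u|}F(u)$. Then $\Delta_af_{a,p}=2^p$. Also $\Delta_af_{b,p}=0$ if $a\not\subseteq b$, because $f_{b,p}$ ignores the elements of $a\setminus b$.

We handle the $P_j$ in batches. To form a batch, go through all $a$ and assign to each the next sets $P_j$, for as long as the sum of their $c_j$ is at most $|a|$. In every batch but the last, the $c_j$ sum to at least $\sum_a(|a|-c)=2^{\nu-1}(\nu-2c)$.

If $P_j$ is assigned to $a$, give it the function $f_{a,p_j}$, where $p_j$ is the sum of the $c_i$ assigned to $a$ before it. For each $u$, weigh the union of the sets whose function is 1 at $u$, and call the answer $F(u)$. This takes $2^\nu$ weighings per batch, which gives the stated count.

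To decode, take the sets $a$ in order of decreasing size. Once the contributions of the weights already found are subtracted from $F$, we have $\Delta_aF=\sum2^{p_j}w_j$, summed over the $P_j$ assigned to $a$. These $w_j$ occupy disjoint binary digits and can be read off. A batch stores $O(\nu2^\nu)$ numbers of $O(\nu)$ bits. ■

## 3 The Coin Weighing Problem

We prove the lower bound for weights in $\{0,\dots,\beta-1\}$, for any integer $\beta\ge2$. The case $\beta>2$ is used in Section 5.

The probability of a leaf with weighing matrix $A$ will be bounded in terms of $\det(AA^{\top}+kI)^{-1/2}$. The same determinant normalizes a Gaussian weight whose sum over the leaves is easy to bound. The determinant may be arbitrarily large, but it cancels, and this is why $n$ does not appear in the result.

### 3.1 Some Inequalities

Write $\|\theta\|$ for the distance from a real number $\theta$ to the nearest integer, and $|v|$ for the Euclidean norm of a vector. Call an integer random variable $\xi$ *spread* if $|\mathbf E e^{2\pi\mathrm i\theta\xi}|\le e^{-\|\theta\|^2}$ for all real $\theta$.

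**Lemma 3** *If $\Pr[\xi=a]$ is proportional to $e^{\tau a}$ on $\{0,\dots,\beta-1\}$ and $|\tau|\le1$, then $\xi$ is spread.*

**Proof.** Group the values into consecutive pairs. If $\beta$ is odd, leave out a least likely endpoint. The pairs carry probability at least $2/3$. Within a pair the conditional probabilities $p,1-p$ satisfy $p(1-p)\ge e/(1+e)^2>3/16$. Since $|\sin\pi\theta|\ge2\|\theta\|$,
$$|p+(1-p)e^{2\pi\mathrm i\theta}|=\sqrt{1-4p(1-p)\sin^2\pi\theta}\le1-\tfrac32\|\theta\|^2.$$
Hence $|\mathbf E e^{2\pi\mathrm i\theta\xi}|\le1-\|\theta\|^2\le e^{-\|\theta\|^2}$. ■

The next proof uses Fourier inversion and Hölder's inequality, as in [FJZ18]. There the columns are partitioned into sets of large rank. Here we average over all linearly independent sets of columns, which leads to a determinant.

**Lemma 4** *Let $A$ be a $k\times n$ $(0,1)$-matrix. Let $x_1,\dots,x_n$ be independent integer random variables, all but at most $h$ of which are spread. Then for every $y$,*
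$$\Pr[Ax=y]\le\frac{(\pi e(k+h))^{k/2}}{\sqrt{\det(AA^{\top}+kI)}}.$$

**Proof.** Let $a_i$ be the columns of $A$, and write $A_B$ for the submatrix with columns in $B$. Let $F$ be the set of indices of the spread variables. Let $\mathcal B$ be the family of all $B\subseteq F$ whose columns are linearly independent, including the empty set.

Let $p_i$ be the fraction of the members of $\mathcal B$ that contain $i$. Then $\sum_ip_i\le k$. Sums and products involving $p_i$ run over the $i$ with $p_i>0$. By subadditivity of entropy,
$$\ln|\mathcal B|\le\sum_i\left(p_i\ln\frac1{p_i}+(1-p_i)\ln\frac1{1-p_i}\right)\le k+\sum_ip_i\ln\frac1{p_i}.\tag{1}$$

For $\theta\in[0,1]^k$ put
$$g_B(\theta)=\prod_{i\in B}\exp\left(-\|\langle\theta,a_i\rangle\|^2/p_i\right).$$
The geometric mean of the $g_B$ over $B\in\mathcal B$ is $\prod_{i:\,p_i>0}\exp(-\|\langle\theta,a_i\rangle\|^2)$, which is at least $|\mathbf E e^{2\pi\mathrm i\langle\theta,Ax\rangle}|$. Fourier inversion and Hölder's inequality give
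$$\Pr[Ax=y]\le\prod_{B\in\mathcal B}\left(\int_{[0,1]^k}g_B(\theta)\,d\theta\right)^{1/|\mathcal B|}.$$
Fix $B\in\mathcal B$ and let $\theta$ be uniform. Every non-trivial integer combination of the $a_i$, $i\in B$, is a non-zero integer vector. Therefore the numbers $\langle\theta,a_i\rangle\bmod1$, $i\in B$, are independent and uniform, and $\int g_B\le\prod_{i\in B}\sqrt{\pi p_i}$. By (1),
$$\Pr[Ax=y]\le\prod_i(\pi p_i)^{p_i/2}\le(\pi e)^{k/2}|\mathcal B|^{-1/2}.\tag{2}$$

Now let $H=A_FA_F^{\top}+kI$. Expanding in principal minors,
$$\det H=k^k\det(I+A_F^{\top}A_F/k)=k^k\sum_{B\subseteq F}\det(A_B^{\top}A_B/k)\le k^k|\mathcal B|.$$
Indeed, a minor vanishes unless $B\in\mathcal B$, and it is at most 1 by Hadamard's inequality and $|a_i|^2\le k$.

The matrix $E=\sum_{i\notin F}H^{-1/2}a_ia_i^{\top}H^{-1/2}$ is positive semidefinite. Its trace is at most $h$, since $H\succeq kI$. By the inequality of the arithmetic and geometric means,
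$$\det(AA^{\top}+kI)=\det H\cdot\det(I+E)\le k^k|\mathcal B|\,(1+h/k)^k.$$
Together with (2) this proves the lemma. ■

Consider a tree with $k$ weighings. For $y\in\mathbb Z^k$ let $A_y$ be the $(0,1)$-matrix whose $j$th row is the set weighed after the answers $y_1,\dots,y_{j-1}$. After impossible answers use the empty set. An input $x$ produces the answers $y$ if and only if $A_yx=y$. Put
$$\mu=\frac{\beta-1}2,\qquad z_y=y-\mu A_y\mathbf 1,\qquad\Sigma_y=A_yA_y^{\top}+kI.$$

**Lemma 5** *For every $\rho\ge1$,*
$$\sum_{y\in\mathbb Z^k}\frac{\exp\left(-z_y^{\top}\Sigma_y^{-1}z_y/(2\rho^2)\right)}{\sqrt{\det\Sigma_y}}\le(4\rho)^k.$$

**Proof.** Write $\Sigma_y=GG^{\top}$, with $G$ lower triangular with positive diagonal. The first $j$ rows of $G$ are determined by the leading $j\times j$ block of $\Sigma_y$, and hence by $y_1,\dots,y_{j-1}$. The number $G_{jj}^2$ is the minimum of $v^{\top}\Sigma_yv$ over the vectors $v=(v_1,\dots,v_{j-1},1,0,\dots,0)$. So $G_{jj}\ge1$.

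By forward substitution, the $j$th entry of $G^{-1}z_y$ is $(y_j-\mu_j)/G_{jj}$, where $\mu_j$ depends only on $y_1,\dots,y_{j-1}$. The summand is therefore
$$\prod_{j=1}^k\frac1{G_{jj}}\exp\left(-\frac{(y_j-\mu_j)^2}{2\rho^2G_{jj}^2}\right).$$
Fix $y_1,\dots,y_{j-1}$. The sum of the $j$th factor over $y_j\in\mathbb Z$ is at most its maximum plus its integral, which is at most $1+\sqrt{2\pi}\rho\le4\rho$. Now sum over $y_k$, then over $y_{k-1}$, and so on. ■

### 3.2 Identifying Some of the Coins

We now prove the main estimate.

**Theorem 6** *Let $x$ be uniform on $\{0,\dots,\beta-1\}^n$, let $k,m\ge1$ and let $M=\max(k,m)$. For every $n$, a $(k,m)$-tree wins with probability at most*
$$\beta^{-m}\left(\frac{22\,\beta M}{\sqrt k}\right)^k.$$

**Proof.** Fix answers $y$ after which the tree states that $x_J=v$, where $|J|=m$. Let $\mathcal E_y$ be the event that $A_yx=y$ and $x_J=v$, and assume that it is not empty. Write $A,z,\Sigma$ for $A_y,z_y,\Sigma_y$. Define $R\ge0$ and the other quantities by
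$$\bar x=x-\mu\mathbf 1,\qquad\eta=\frac kM\le1,\qquad R^2=\frac{z^{\top}\Sigma^{-1}z}{\beta^2},\qquad\tau=\frac{\eta}{\beta^2}A^{\top}\Sigma^{-1}z.$$
We have $AA^{\top}\preceq\Sigma$, and $A\bar x=z$ on $\mathcal E_y$. Hence
$$|\tau|\le\frac{\eta R}\beta,\qquad\text{and}\qquad\langle\tau,\bar x\rangle=\eta R^2\ \text{ on }\mathcal E_y.\tag{3}$$

We change the measure by an exponential tilt. Under $\widetilde{\Pr}$ the coins are independent, $x_J=v$, and for $i\notin J$
$$\widetilde{\Pr}[x_i=a]=\frac{e^{\tau_i(a-\mu)}}{\beta Z_i},\qquad Z_i=\mathbf E e^{\tau_i\bar x_i}\le e^{\tau_i^2\beta^2/8}.$$
The last inequality is Hoeffding's lemma. By (3) and the Cauchy–Schwarz inequality,
$$\sum_{i\in J}\tau_i\bar x_i\le\frac{\eta R\sqrt M}2\le\frac{\eta(R^2+M)}4=\frac{\eta R^2}4+\frac k4.$$
So every point $x$ of $\mathcal E_y$ satisfies
$$\begin{aligned}\frac{\Pr[x]}{\widetilde{\Pr}[x]}&=\beta^{-m}\prod_{i\notin J}Z_ie^{-\tau_i\bar x_i}\\&\le\beta^{-m}\exp\left(\frac{\eta^2R^2}8-\eta R^2+\frac{\eta R^2}4+\frac k4\right)\le\beta^{-m}\exp\left(\frac k4-\frac{5\eta R^2}8\right).\end{aligned}\tag{4}$$

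At most $|\tau|^2\le R^2/4$ indices have $|\tau_i|>1$. By Lemma 3, Lemma 4 applies to $\widetilde{\Pr}$ with $h=M+R^2/4$. For this $h$,
$$(k+h)^{k/2}\le(2M)^{k/2}\left(1+\frac{R^2}{8M}\right)^{k/2}\le(2M)^{k/2}e^{\eta R^2/16}.$$
Combining this with (4) gives
$$\Pr[\mathcal E_y]\le\beta^{-m}e^{k/4}(2\pi eM)^{k/2}\;\frac{e^{-\eta R^2/2}}{\sqrt{\det\Sigma}}.$$
The last fraction is the summand of Lemma 5 with $\rho=\beta\sqrt{M/k}$. Summing over $y$, the tree wins with probability at most
$$\beta^{-m}\left(4e^{1/4}\sqrt{2\pi e}\cdot\frac{\beta M}{\sqrt k}\right)^k,$$
and $4e^{1/4}\sqrt{2\pi e}<22$. ■

Since $u\le2^u$ for all real $u$, we have $M/k\le\epsilon^{-1}2^{\epsilon m/k}$ for every $0<\epsilon\le1$. So the winning probability is at most
$$\left(22\beta\sqrt k/\epsilon\right)^k\,2^{-(\log\beta-\epsilon)m}.\tag{5}$$

**Note:** Take $\beta=2$, $k\ge4$ and $\epsilon=1/\log k$. A tree that wins with probability at least $1/2$ has
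$$m\le\tfrac12k\log k+k\log\log k+O(k).$$
The classical constructions identify $(\frac12-o(1))k\log k$ coins that are fixed in advance. To first order, an unlimited supply of other coins to choose from gains nothing.

### 3.3 The Tradeoff

**Corollary 7** *Let $s=\min(S,n)\ge4$. For weights in $\{0,\dots,\beta-1\}$, the weighing complexity with memory $S$ is at least*
$$\frac{n(\log\beta-1/\log s)-3}{\log\beta+\frac12\log s+\log\log s+10}.$$

**Proof.** The bound is less than $n$, so we may assume $T\le n$. Then $\min(S,T)\le s$. By (5) with $\epsilon=1/\log s$, Lemma 1 applies with
$$K=s,\quad N=n,\quad\sigma=0,\quad\alpha=\log\beta-\frac1{\log s},\quad\lambda=\log(22\beta\sqrt s\log s).\qquad■$$

**Theorem 8** *Let $S\ge C\log n$ and $s=\min(S,n)$. The weighing complexity of the coin weighing problem with memory $S$ is*
$$\frac{2n}{\log s}\left(1+O\left(\frac{\log\log s}{\log s}\right)\right).$$
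*The upper bound is attained by a deterministic non-adaptive polynomial time algorithm.*

**Proof.** The lower bound is Corollary 7 with $\beta=2$. For the upper bound apply Lemma 2 to the single coins, with $c=1$ and $\nu=\lfloor\log(s/\log^3s)\rfloor$. Print the results of each batch and then erase them. The memory is $O(s/\log s+\log n)\le S$. The number of weighings is at most $2n/(\nu-2)+s/\log^3s$. ■

## 4 The $d$-Coin Weighing Problem

Throughout this section $C\le d\le n/4$ and $S\ge C\log n$. Put
$$L=\log\frac nd,\qquad t=\min\left(d,\frac SL\right),\qquad\kappa=\min\left(t,\frac{\log n}L\right).$$
Then $L\ge2$, $t\ge C$ and $1\le\kappa\le t$.

**Theorem 9** *For $C\le d\le n/4$ and $S\ge C\log n$, the weighing complexity $T$ of the $d$-coin problem with memory $S$ satisfies*
$$\frac{2d(L-1)}{\log t+\log\kappa}\,(1-\delta)\le T\le\frac{2d(L+O(1))}{\log t}\,(1+\delta),$$
*where $\delta=O(\log\log t/\log t)$. The upper bound is attained by a deterministic polynomial time algorithm.*

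Thus $T=\Theta(dL/\log t)$. If $t\to\infty$ and $d=o(n)$, the two bounds are within a factor $2+o(1)$, and they agree asymptotically when $\kappa=t^{o(1)}$. This holds if $d\le n^{1-\epsilon}$, since then $\kappa\le1/\epsilon$. It also holds if $S=(\log n)^{\omega(1)}$, since then either $d\le\sqrt n$ or $t=(\log n)^{\omega(1)}$. We do not determine the leading constant in the remaining range, where $d=n^{1-o(1)}$ and the memory is polylogarithmic.

### 4.1 The Lower Bound

Here a tree names only counterfeit coins. We describe a winning input by its other counterfeit coins, a small sample of the named ones, and a list of corrections. Approximating by a sample in this way is Maurey's empirical method [P81].

**Lemma 10** *Let the counterfeit coins form a uniformly random set of size $d$. For every integer $r\ge1$, a $(k,m)$-tree wins with probability at most*
$$\left(\frac d{n-d}\right)^mn^r\left(e\left(\frac m{\sqrt r}+4\right)\right)^k.$$

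**Proof.** We may assume $m\le d$. Let $X$ be a set of counterfeit coins on which the tree wins. Let $V\subseteq X$ be the set named, let $U=X\setminus V$, and let $Q_1,\dots,Q_k$ be the sets weighed.

Draw $i_1,\dots,i_r$ independently and uniformly from $V$. The estimate $\phi_j=\frac mr|\{l:i_l\in Q_j\}|$ has mean $|Q_j\cap V|$ and variance at most $m^2/(4r)$. So for some sample the integers $\varepsilon_j=|Q_j\cap V|-\lfloor\phi_j\rfloor$ satisfy
$$\sum_j|\varepsilon_j|\le kD,\qquad D=\frac m{2\sqrt r}+1.$$

The set $U$, the sample and the vector $\varepsilon$ determine $X$. Indeed, the first $j-1$ answers determine $Q_j$, and the $j$th answer is $|Q_j\cap U|+\lfloor\phi_j\rfloor+\varepsilon_j$. The $k$ answers determine $V$, and $X=U\cup V$.

There are $\binom n{d-m}\le\binom nd\left(\frac d{n-d}\right)^m$ choices of $U$ and at most $n^r$ samples. The number of vectors $\varepsilon$ is at most
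$$2^k\binom{\lfloor kD\rfloor+k}k\le(2e(D+1))^k.$$
Multiplying these counts and dividing by $\binom nd$ gives the result. ■

**Proof of the lower bound in Theorem 9.** We may assume $T\le2dL$. Put
$$K=\lceil2tL\rceil,\qquad r=\left\lceil\frac t{\kappa\log t}\right\rceil,\qquad\sigma=r\log n,\qquad m_0=t\log t.$$
Since $tL=\min(dL,S)$, we have $\min(S,T)\le K$. Also $tL\ge\log n$, because $dL\ge L+\log d$. If $\kappa=t$ then $r=1$, and otherwise $\kappa=(\log n)/L$. In both cases
$$\sigma\le\frac{tL}{\log t}+\log n\le K.\tag{6}$$

From $m\le m_02^{m/m_0}$ and $\sqrt r\le m_0$ we get
$$e\left(\frac m{\sqrt r}+4\right)\le\frac{16m_0}{\sqrt r}\,2^{m/m_0}\le16\sqrt{t\kappa}\,(\log t)^{3/2}\,2^{m/m_0}.$$
For $k\le K$ we have $k/m_0\le3L/\log t$. Moreover $\log((n-d)/d)\ge L-1$. By Lemma 10, Lemma 1 therefore applies with $N=d$ and
$$\lambda=\tfrac12\log(t\kappa)+\tfrac32\log\log t+4,\qquad\alpha=L-1-\frac{3L}{\log t}>0.$$
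By (6), $t\le d$ and $\log n=L+\log d$, we have $\sigma+3=O(dL/\log t)$. Since $L\le2(L-1)$,
$$T\ge\frac{d(L-1)\,(1-O(1/\log t))}{\frac12\log(t\kappa)+\frac32\log\log t+9}.\qquad■$$

### 4.2 The Algorithm

We use the halving procedure of [B09], with parameters $\nu>2c$. It starts from an interval of coins of known weight and keeps a list of disjoint subintervals of known positive weight.

In one *stage*, every listed interval with more than one coin is split into two almost equal halves. If the interval has weight $w\ge2^c$, its left half is weighed directly. The other left halves are passed to Lemma 2, with $c_j=\lceil\log(w+1)\rceil$. The right halves are found by subtraction, and halves of weight zero are dropped.

Call $\sum_jc_j$ the *load* of the stage. On an interval of weight at most $w_0$, a stage makes at most
$$2^\nu+\frac{w_0}{2^c}+\frac{2\cdot\text{load}}{\nu-2c}\tag{7}$$
weighings. By $\lceil\log(w+1)\rceil\le w$ and concavity, at most $q$ intervals of total weight at most $w_0$ contribute a load of at most
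$$\min\left(w_0,\ q+q\log\left(1+\frac{w_0}q\right)\right).\tag{8}$$

For the $d$-coin problem choose
$$b=\left\lfloor\frac t{\log^2t}\right\rfloor,\quad g=\left\lceil\frac nd\right\rceil,\quad\nu=\left\lfloor\log\frac b{\log^3t}\right\rfloor,\quad c=\lceil3\log\log t\rceil.$$
The algorithm goes through the coins from left to right. By binary search it finds the longest next *segment* that has at most $bg$ coins and at most $b$ counterfeit coins. (A similar cut is used in [M23].) It runs $h=\lceil\log(bg)\rceil$ stages on this segment, prints the result and erases its list.

### 4.3 Analysis of the Algorithm

We have $h=O(L\log t)$. The list holds at most $b$ intervals, each stored in $O(h)$ bits relative to the start of the segment. The memory is therefore
$$O(bh+\nu^22^\nu+\log n)=O\left(\frac{tL}{\log t}+\log n\right)\le S.$$

Every segment but the last has $bg$ coins or $b$ counterfeit coins. So there are at most $2d/b+1\le3d/b$ segments. Each binary search makes $O(h)$ weighings. The binary searches and the first two terms of (7) cost in all
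$$O\left(\frac db\cdot h\cdot\frac b{\log^3t}\right)=O\left(\frac{dL}{\log^2t}\right).$$

Stage $\ell=0,\dots,h-1$ of a segment has at most $2^\ell$ intervals. By (8), the stages with $2^\ell<b$ have total load $O(b)$. There are at most $L+2$ other stages, and the load of each is at most the weight of the segment. The load over all the segments is thus at most $d(L+O(1))$.

Since $\nu-2c=\log t-O(\log\log t)$, the upper bound of Theorem 9 follows from (7). ■

## 5 The General Coin Weighing Problem

Now the weights are non-negative integers whose total is at most a given $W$.

**Theorem 11** *Let $W\ge n$, $S\ge C\log W$, $s=\min(S,n)$ and $\beta=\lfloor W/n\rfloor+1$. The weighing complexity with memory $S$ is*
$$\Theta\left(\frac{n\log\beta}{\log(\beta s)}\right).$$
*If $\beta\to\infty$ and $\beta=s^{o(1)}$, it is $(2+o(1))\,n\log\beta/\log s$. The upper bounds are attained by a deterministic polynomial time algorithm.*

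**Proof.** Every vector in $\{0,\dots,\beta-1\}^n$ has total at most $W$. So both lower bounds follow from Corollary 7.

If $\beta>s^{1/8}$, weigh the coins one at a time. Otherwise let $b$ be the largest power of two that is at most $s/\log^2s$, and put
$$\nu=\left\lfloor\log\frac b{\log^3s}\right\rfloor,\qquad c=\lceil\log(\beta\log^3s)\rceil.$$
Add dummy coins of weight zero until the number $n'$ of coins is a multiple of $b$. Then $n'\le n(1+1/\log^2s)$.

Take the coins in blocks of $b$. Weigh the current block. If its weight exceeds $\beta b^2$, weigh and print its coins one at a time. Since $W<\beta n$, there are at most $n/b^2$ such blocks. On any other block run $\log b$ stages of the halving procedure. The memory is
$$O(b\log(\beta b^2)+\nu^22^\nu+\log W)=O(s/\log s+\log W)\le S.$$

The weighings of whole blocks, the heavy blocks and the first two terms of (7) cost $O(n/\log^2s)$ in all. For $j\ge1$, at most $n'/2^j$ intervals of length $2^j$ are split, and their total weight is at most $\beta n'$. By (8) the total load is at most
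$$\sum_{j\ge1}\frac{n'}{2^j}\left(1+\log(1+\beta2^j)\right)\le n'(\log\beta+4).$$
The number of weighings is therefore at most
$$\frac{2n'(\log\beta+4)}{\log s-2\log\beta-O(\log\log s)}+O\left(\frac n{\log^2s}\right),$$
which gives both upper bounds. ■
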